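# THE MINIMUM VALUE STATE PROBLEM IN WIDE RANDOM NETWORKS: WHAT STABLE ALGORITHMS ACHIEVE ON DISCRETE STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimizing the value head of a ReLU network over its input states is **NP-hard** in the worst case. We study typical instances. The network is fully connected, has Gaussian weights and fixed depth $L$, and its width is superlinear but subexponential in the number $n$ of board cells. Legal states are specified by piece counts. As $n\to\infty$, we determine to leading order the lowest value reachable by a *stable* algorithm, one whose output changes in few cells under a bounded change of the head weights. A bounded number of gradient evaluations comes arbitrarily close to this threshold and always returns a legal state. Up to constants depending only on the board, the optimal approximation ratio of stable algorithms is an explicit integral of the network's kernel. For large $L$, it is asymptotic to $c/\sqrt L$ for plain networks and to $c'(0.856\ldots)^L$ under batch normalization with statistics taken over the input sphere. On unconstrained binary states, this loss is caused by integrality: a per-cell tolerance that vanishes with depth restores a constant ratio.

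***Index Terms***— Minimum Value State, Random Networks, Average-Case Complexity, Overlap Gap Property, Batch Normalization

## 1. INTRODUCTION

Velasquez et al. [1] proposed training reinforcement learning agents on the states that their own critic rates worst. They proved that this Minimum Value State (MVS) problem is **NP-hard**, and they approached it by integer programming because gradient attacks need not produce a legal board. Their reduction uses a specially built network. It therefore leaves open how hard MVS is for an ordinary network, and how much gradient methods really lose by having to return a legal state. We answer both questions for wide, randomly initialized, fully connected networks, within the class of stable algorithms.

There are three contributions. First, we identify the exact threshold. Stable algorithms cannot go below $-(\mathsf{ALG}+\varepsilon)\sqrt n$, where $\mathsf{ALG}$ is the value of a control problem for a single cell (Theorem 2.7). A stable gradient method reaches $-(\mathsf{ALG}-\varepsilon)\sqrt n$ with a legal state (Theorem 3.1).

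Second, we evaluate the threshold. Let $-\mathsf{OPT}\sqrt n$ be the true minimum and $\xi$ the kernel of the network. Up to constants that depend only on the board (Theorem 4.1),

$$\frac{\mathsf{ALG}}{\mathsf{OPT}}\asymp\frac{1}{\sqrt{1-\xi(0)}}\int_0^1\sqrt{\xi'(q)\log\frac{e}{1-q}}\;dq .$$

Third, we find the sharp dependence on depth (Theorem 4.2). The ratio decays like $L^{-1/2}$ for plain networks and exponentially under batch normalization. On unconstrained binary states, the sign of one averaged gradient is within a depth-independent factor of every stable algorithm. Yet one averaged gradient reaches a constant fraction of the optimum if the output only has to be almost binary (Theorem 4.3). This gives a quantitative form to the premise of [1] that legality is what obstructs gradient attacks.

The lower bounds concern stable algorithms, not all polynomial-time algorithms. Limits in depth are taken after $n\to\infty$.

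### 1.1. Related Work

Kernels of wide ReLU networks are derived in [2, 3]. Their behavior at large depth is studied in [4], and the effect of batch normalization in [5]. Our count of activation changes follows the style of [6]. The gradient sign attack is from [7]. Results on adversarial examples in random networks, for continuous [8] and binary [9] inputs, concern changing the sign of the output, whereas the minimum is larger by a factor of order $\sqrt n$. Winer and Hanin [10] work at this larger scale. They treat a random network as a Hamiltonian on continuous inputs and study its Gibbs measure by the replica method.

The closest rigorous results concern spin glasses. Incremental algorithms were introduced by Subag [11] and Montanari [12], and related to stochastic control by El Alaoui, Montanari and Sellke [13]. Huang and Sellke proved the corresponding lower bounds through the branching overlap gap property, for even mixtures on the cube and sphere [14] and for general mixtures on the sphere [15]. Huang, Sellke and Sun [16] follow individual coordinates along branching trees in perceptron-type models.

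Our lower bound takes the tree from [14] and the level-by-level concentration argument from [15], where it is credited to an idea of Subag. Our algorithm adapts the incremental idea of [12, 13] and is analyzed by Bolthausen's conditioning method [17]. The theorems in those papers do not cover our setting. The ReLU kernel has odd terms and $\xi''(1)=\infty$, a finite network has this kernel only approximately, and boards have several symbols with count constraints. To our knowledge, the two-sided integral estimate is new even for binary spins, as are the depth laws.

## 2. THE COMPLEXITY OF GENERATING LOW-VALUE STATES IN RANDOM NETWORKS

**Definition 2.1** (Board)**.** Fix a finite set $\Sigma$ of unit vectors in $\mathbb R^r$, called symbols. A state is a vector $x=n^{-1/2}(x_1,\dots,x_n)$ with all $x_i\in\Sigma$. It lies on the unit sphere $S$ of $\mathbb R^N$, where $N=nr$. A state is *legal* if its vector of symbol frequencies belongs to a given set $\mathcal P_n$ of attainable frequency vectors. We assume that $\mathcal P_n$ converges in Hausdorff distance to a compact set $\mathcal P$ of laws on $\Sigma$ whose maximum entropy $h$, in nats, is positive.

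Examples are unconstrained binary states, with $\Sigma=\{\pm1\}$, and one-hot boards on which each kind of piece occupies at most a given fraction of the cells.

**Definition 2.2** (Random value network)**.** Let $W_1\in\mathbb R^{m\times N}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$ have independent standard Gaussian entries. The *plain* network is

$$\phi_0(x)=x,\qquad \phi_l(x)=\sqrt{2/m}\,[W_l\phi_{l-1}(x)]_+,\qquad v(x)=\langle a,\phi_L(x)\rangle .$$

In the *batch-normalized* network, each coordinate of $W_l\phi_{l-1}(x)$ is shifted and scaled before the ReLU, so that it has mean $0$ and variance $1$ for $x$ uniform on $S$. Throughout, $L\ge1$ is fixed while $n\to\infty$, $m/n\to\infty$ and $\log m=o(n)$.

Put

$$\kappa(q)=\frac{\sqrt{1-q^2}+(\pi-\arccos q)\,q}{\pi},\qquad \tilde\kappa=\frac{\kappa-1/\pi}{1-1/\pi}.$$

The *kernel* is $\xi=\kappa^{\circ L}$ for the plain network and $\xi=\kappa\circ\tilde\kappa^{\circ(L-1)}$ for the batch-normalized one. In both cases $\xi$ is increasing on $[-1,1]$ and has nonnegative Taylor coefficients. Also $\xi(1)=1$ and $0<\xi'(0)<\xi'(1)<\infty$.

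**Definition 2.3** (Stable algorithm)**.** For fixed hidden weights and random seed, an algorithm is a measurable map $A$ from head weights to legal states. It is *stable* if the following holds for every $\varepsilon>0$, with probability tending to one over the hidden weights and seed. There is a set of Gaussian measure at least $1-\varepsilon$ on which $|a-a'|\le1/\varepsilon$ implies $|A(a)-A(a')|\le\varepsilon$.

Neither the running time nor the dependence on the hidden weights is restricted.

**Definition 2.4** (Threshold)**.** Let $B$ be a Brownian motion in $\mathbb R^r$ on $[0,T]$, where $T=\xi'(1)$, and let $U$ be an independent uniform variable. A *control* is a $\Sigma$-valued function $X$ of $(U,B)$ whose law lies in $\mathcal P$ and which satisfies

$$\xi'\big(\mathbb E|X_s|^2\big)\ge s\quad\text{for } 0\le s\le T,\qquad\text{where } X_s=\mathbb E[X\mid U,B_{[0,s]}].\tag{1}$$

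Define $\mathsf{ALG}=\sup\mathbb E\langle B_T,X\rangle$, the supremum being over all controls.

We write w.h.p. for "with probability tending to one as $n\to\infty$", and $o_\eta(1)$ for a quantity that vanishes as $\eta\to0$. Constants $c,C$ do not depend on $n$. Since $a$ and $-a$ have the same law, **the proofs and the algorithm are written for maximizing $v$**. We use standard Gaussian and concentration inequalities, for which see [18].

**Lemma 2.5.** *Let $\phi=\phi_L$, let $D\phi$ be its backpropagation Jacobian, and put $\rho=(N/m)\log(em/N)$. W.h.p. the hidden weights satisfy the following, uniformly in $x,y\in S$.*

*(a) $\phi$ is $C$-Lipschitz, $\|D\phi\|\le C$, and $D\phi$ takes at most $(em/N)^{LN}=e^{L\rho m}$ values.*

*(b) $\langle\phi(x),\phi(y)\rangle=\xi(\langle x,y\rangle)+o(1)$.*

*(c) $\|D\phi(x)-D\phi(y)\|\le C(|x-y|+\rho)^{1/4}$.*

*(d) Suppose $q=\langle x,y\rangle$ is bounded away from $\pm1$, and $u\perp x$, $u'\perp y$ are unit vectors. Then $\langle D\phi(x)u,\phi(y)\rangle=\xi'(q)\langle u,y\rangle+o(1)$. If also $u\perp y$, then $\langle D\phi(x)u,D\phi(y)u'\rangle=\xi'(q)\langle u,u'\rangle+o(1)$.*

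*(e) For each $\eta>0$, w.h.p. over $a$, both $v$ and $\nabla v=D\phi^{\top}a$ are bounded by $C\sqrt n$ on $S$, and both change by at most $o_\eta(1)\sqrt n$ between points within distance $\eta$.*

*Proof.* We prove (a)–(c) by induction on the layers.

We first reduce a batch-normalized layer to a plain one. Let $\bar\phi$ and $V$ be the mean and covariance of $\phi_{l-1}$ on $S$, and let $\xi_{l-1}$ be its kernel. By (b), the map $\psi=(\phi_{l-1}-\bar\phi)/\sqrt{\operatorname{tr}V}$ has kernel $(\xi_{l-1}-\xi_{l-1}(0))/(1-\xi_{l-1}(0))+o(1)$. The Poincaré inequality on $S$ gives $\|V\|\le C/N$. Since $\log m=o(N)$, Bernstein's inequality gives $w^\top Vw=(1+o(1))\operatorname{tr}V$ for all rows $w$ of $W=W_l$. So the layer is a plain layer applied to $\psi$, multiplied by a fixed diagonal matrix $I+o(1)$. For a plain layer, put $\psi=\phi_{l-1}$.

Part (a) holds because $\|W\|\le3\sqrt m$, and because $m$ affine functions on $\mathbb R^N$ produce at most $(em/N)^N$ activation patterns.

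For (b), note that $2\,\mathbb E[\langle w,p\rangle]_+[\langle w,p'\rangle]_+=\kappa(\langle p,p'\rangle)$ for unit vectors $p,p'$ [2]. Apply Bernstein's inequality to all pairs from a $\rho$-net of $S$. The net has $e^{O(\rho m)}=e^{o(m)}$ points, and (a) extends the estimate to $S$.

For (c), union bounds give two further facts w.h.p.

- For every net point $x_0$ and dyadic $t\in[\rho,4]$, at most $Ctm$ rows satisfy $|\langle w,\psi(x_0)\rangle|\le t$.
- For every set $I$ of at most $sm$ rows, $s\le 1$, and every value of $D\psi$, we have $\|W_ID\psi\|^2\le Cm(s\log(e/s)+\rho)$.

Put $\delta=|x-y|+\rho$, and take a net point $x_0$ within $\delta$ of both $x$ and $y$. In moving from $x_0$ to either point, at most $Cm\delta^2/t^2$ preactivations change by more than $t$. Taking $t\asymp\delta^{2/3}$ shows that the patterns at $x$ and $y$ differ in at most $C\delta^{2/3}m$ neurons. The second fact now gives

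$$\|D\phi_l(x)-D\phi_l(y)\|\le C\|D\psi(x)-D\psi(y)\|+C\delta^{1/4}.$$

For (d), integrate (c) along a great circle to get

$$\theta^{-1}\big(\phi(x\cos\theta+u\sin\theta)-\phi(x)\big)=D\phi(x)u+O\big((\theta+\rho)^{1/4}\big).$$

Take inner products, apply (b), and let $n\to\infty$ and then $\theta\to0$.

For (e), we claim that the set $\{D\phi(x)u:x,u\in S\}$ has $\varepsilon$-covering number at most $(C/\varepsilon)^{CN}$. For $\varepsilon\ge C\rho^{1/4}$ this follows from (c). For smaller $\varepsilon$ it follows from (a), because then $m/N\le C\varepsilon^{-8}$. The same bound holds for $\phi(S)$. Dudley's inequality and Gaussian concentration, together with (a) and (c), give (e). □

**Lemma 2.6.** *Let $Z,Z'$ be centered Gaussian processes on a subset of a ball of radius $C$ in $\mathbb R^d$, and let $\eta\le1/2$. Suppose $\|Z_x-Z_y\|_2\le C|x-y|$ and $\|Z_x-Z_y\|_2^2\le\|Z'_x-Z'_y\|_2^2+\eta$. Then*

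$$\mathbb E\sup Z\le\mathbb E\sup Z'+C'\sqrt{d\eta\log(1/\eta)}.$$

*Proof.* By Dudley's inequality, restricting $Z$ to a $\sqrt\eta$-net costs at most the stated error. On the net, add independent $N(0,\eta)$ variables to $Z'$. This costs the same order, and the Sudakov–Fernique inequality then applies. □

**Theorem 2.7.** *For every stable algorithm $A$ and every $\varepsilon>0$, w.h.p. $v(A(a))\ge-(\mathsf{ALG}+\varepsilon)\sqrt n$.*

*Proof.* Suppose that, in the maximization form, $A$ exceeds $(\mathsf{ALG}+2\varepsilon)\sqrt n$ with probability bounded below along a subsequence. Fix hidden weights and seeds for which this remains true, Lemma 2.5 holds, and Definition 2.3 holds with parameters tending to zero. We pass to further subsequences freely.

*Step 1: concentration.* Call a function of a standard Gaussian vector *steady* if, on a set of measure $1-o(1)$, it changes by $o(1)$ over distances up to some $\ell_n\to\infty$. By Gaussian isoperimetry, a real steady function is w.h.p. within $o(1)$ of its median.

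The map $A$ is steady. By Lemma 2.5(a) and (e), so is $v(A(a))/\sqrt n$. Hence $v(A(a))\ge(\mathsf{ALG}+\varepsilon)\sqrt n$ w.h.p.

Lipschitz functions of finitely many steady maps are steady. Averaging a bounded steady map over some Gaussian coordinates also preserves steadiness, by Markov's inequality applied to the exceptional set.

*Step 2: a tree of outputs.* Let $a(\tau)$ be a Brownian motion in $\mathbb R^m$, and put

$$\chi(\tau)=\mathbb E\big|\mathbb E[A(a(1))\mid a(\tau)]\big|^2 .$$

This function is continuous and nondecreasing, and $\chi(1)=1$. Assume that $\chi(0)\to q_0$. If $q_0=1$, the output is w.h.p. within $o(1)$ of a fixed state. Its value is then $o(\sqrt n)$, a contradiction.

So $q_0<1$. Fix $\lambda<1$, and choose $q_0<q_1<\dots<q_D=1$ with $\xi'(q_d)\ge\lambda\xi'(q_{d+1})$. Choose $0=\tau_0<\dots<\tau_D=1$ with $\chi(\tau_d)=q_d$ for $d\ge1$, and put $p_d=\lim_n\tau_d\,\xi'(q_d)$. Then

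$$0=p_0\le p_1\le\dots\le p_D,\qquad \lambda p_{d+1}\le\xi'(q_d).\tag{2}$$

Fix a small $\eta>0$ and an integer $b\ge1/\eta$. Let the Brownian motion split into $b$ independent continuations at each of the times $\tau_0,\dots,\tau_{D-1}$. A node $\alpha$ of depth $d$ carries a position $a^\alpha$ at time $\tau_d$ and the point

$$x^\alpha=\mathbb E[A(a(1))\mid a(\tau_d)=a^\alpha].$$

By Step 1, Lipschitz functions of these points concentrate about their means. This has two consequences.

- The inner product $\langle x^\alpha,x^\beta\rangle$ tends in probability to $q_d$, where $d$ is the depth of the last common ancestor of $\alpha$ and $\beta$.
- For a node of depth $d$ and one of its children, consider the empirical law of the $n$ pairs of cells, rescaled by $\sqrt n$. It tends in probability to a deterministic law $\mu_d$ that does not depend on $b$ or $\eta$.

Each cell is a bounded martingale along a branch. So if $(Y_d,Y_{d+1})\sim\mu_d$, then $\mathbb E[Y_{d+1}\mid Y_d]=Y_d$ and $\mathbb E|Y_d|^2=q_d$. The marginals of consecutive $\mu_d$ agree, and $Y_D$ takes values in $\Sigma$ with a law in $\mathcal P$.

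Let $\mathcal T$ be the set of all families $(x^\alpha)$ in the unit ball, with leaves on $S$, that have these two properties up to error $\eta$. Laws are compared in the quadratic Wasserstein distance. The algorithm's own tree shows that w.h.p.

$$\sup_{\mathcal T}\;b^{-D}\sum_{\alpha\text{ leaf}}\langle a^\alpha,\phi(x^\alpha)\rangle\ge(\mathsf{ALG}+\varepsilon)\sqrt n .$$

Define centered Gaussian fields $H^\alpha$ on the unit ball as follows. The root field is zero. Each child of a node of depth $d$ adds an independent field with covariance $(\tau_{d+1}-\tau_d)\,\xi(\langle x,y\rangle)$. These fields are smooth in the open ball. Lemma 2.5(b), Lemma 2.6 and Gaussian concentration give, w.h.p.,

$$\sup_{\mathcal T}\;b^{-D}\sum_{\alpha\text{ leaf}}H^\alpha(x^\alpha)\ge(\mathsf{ALG}+\varepsilon-o(1))\sqrt n .\tag{3}$$

*Step 3: the gain at one level.* Let $\Lambda_d$ be the maximum of $\mathbb E\langle G,Y_{d+1}\rangle$ over couplings in which $(Y_d,Y_{d+1})\sim\mu_d$ and $G\sim N(0,I_r)$ is independent of $Y_d$. Let $\alpha$ have depth $d$ and children $\alpha1,\dots,\alpha b$. We claim that w.h.p., uniformly on $\mathcal T$,

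$$\frac1b\sum_{i}H^{\alpha i}(x^{\alpha i})-H^\alpha(x^\alpha)\le\big(\sqrt{p_{d+1}-p_d}\,\Lambda_d+o_\eta(1)\big)\sqrt n .\tag{4}$$

Take an $\eta$-net of the ball with at most $(3/\eta)^N$ points, and replace $x^\alpha$ by its nearest net point $x$. By Dudley's inequality, this costs $o_\eta(1)\sqrt n$. Fix $x$, and let $z$ range over the child points that occur with it in $\mathcal T$. With $q=q_d<1$, both $|x|^2$ and $\langle x,z\rangle$ equal $q+O(\eta)$, and $|z|^2=q_{d+1}+O(\eta)$. Put

$$F_i(z)=H^{\alpha i}(z)-H^\alpha(x)-\langle\nabla H^\alpha(x),z-x\rangle .$$

Differentiating the covariance gives, with $t=\langle z,z'\rangle$,

$$\mathbb EF_i(z)F_j(z')=\tau\,\xi(t)-\tau_d\,\xi(q)-\tau_d\,\xi'(q)(t-q)+O(\eta),\tag{5}$$

where $\tau=\tau_{d+1}$ if $i=j$ and $\tau=\tau_d$ otherwise.

Since $\xi'(t)\le\xi'(q_{d+1})$ for $|t|\le q_{d+1}$, equation (5) yields

$$\|F_i(z)-F_i(z')\|_2^2\le(p_{d+1}-p_d)|z-z'|^2+O(\eta).$$

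Let $g$ be standard Gaussian in $\mathbb R^N$. Lemma 2.6 gives

$$\mathbb E\sup_zF_i(z)\le\sqrt{p_{d+1}-p_d}\;\mathbb E\sup_z\langle g,z\rangle+o_\eta(1)\sqrt n .$$

For large $n$, the last expectation is at most $(\Lambda_d+o_\eta(1))\sqrt n$, uniformly in $x$. To see this, take any sequence of deterministic $x$ with $n\to\infty$ and $\eta\to0$. By the law of large numbers, the empirical law of the cells of $(\sqrt n\,x,g)$ converges in Wasserstein distance to that of an independent pair $(Y_d,G)$. Whatever $z$ is chosen, every limit point of the empirical law of $(\sqrt n\,x,\sqrt n\,z,g)$ is therefore one of the couplings that define $\Lambda_d$.

Distinct children have $t=q+O(\eta)$, so (5) shows that $b^{-1}\sum_iF_i(x^{\alpha i})$ has variance $O(\eta)$. By Gaussian concentration, its supremum exceeds its mean by $C\sqrt{n\eta\log(1/\eta)}$ with probability at most $(\eta/3)^{2N}$. This permits a union bound over the net.

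Finally, $|b^{-1}\sum_i(x^{\alpha i}-x)|=O(\sqrt\eta)$, and w.h.p. $|\nabla H^\alpha(x)|\le C\sqrt{n\log(1/\eta)}$ at all relevant net points. So the subtracted gradient term is $o_\eta(1)\sqrt n$. This proves (4).

Average (4) over the nodes at each depth and sum over the depths. Comparing with (3) and letting $\eta\to0$, we obtain

$$\mathsf{ALG}+\varepsilon\le\sum_d\sqrt{p_{d+1}-p_d}\,\Lambda_d .\tag{6}$$

*Step 4: a control.* Build a Markov chain $Y_0,\dots,Y_D$ as follows. Draw $Y_0$ using $U$. Let $G_d$ be the normalized increment of $B$ on $[\lambda p_d,\lambda p_{d+1}]$, or a fresh Gaussian drawn from $U$ if this interval has length zero. Given $(Y_d,G_d)$, draw $Y_{d+1}$ from the optimal coupling, using fresh randomness from $U$.

The chain is a martingale. Put $X=Y_D$. The variable $Y_d$ is known at time $\lambda p_d$, and $\mathbb E\langle X,Y_d\rangle=\mathbb E|Y_d|^2=q_d$. By Cauchy–Schwarz, $\mathbb E|X_s|^2\ge q_d$ for all $s\ge\lambda p_d$. Together with (2), this gives (1), so $X$ is a control.

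Its value is $\sqrt\lambda$ times the right side of (6). Hence $\sqrt\lambda(\mathsf{ALG}+\varepsilon)\le\mathsf{ALG}$, which is false for $\lambda$ close to $1$. □

## 3. METHODOLOGY

We now turn a control into an algorithm. Every cell keeps a probability distribution over symbols. In each round we sample boards from these distributions and average the gradient of $v$ over them. The changes in this average serve as Brownian increments for the cells.

**Handling the Control:** Fix $\varepsilon>0$ and a control of value at least $\mathsf{ALG}-\varepsilon$. Divide $[0,T]$ into $K$ equal intervals of length at most $\varepsilon\xi'(0)$. Absorb the Brownian bridges over these intervals into $U$. This can only increase $\mathbb E|X_s|^2$ at the grid times, and it makes $X$ a function of $U$ and the grid values of $B$. At the $k$th grid time, (1) gives

$$\xi'(\mathbb E|X_s|^2)\ge\max\Big\{\frac{kT}K,\ \xi'(0)\Big\}\ge\frac{(k+1)T}{(1+\varepsilon)K}.$$

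Rescale time so that the grid becomes $p_k=kT/((1+2\varepsilon)K)$. Then approximate the point mass at $X$, in $L^1$, by a Lipschitz map $\Phi(U,B_{p_1},\dots,B_{p_K})$ into the laws on $\Sigma$. We choose $\Phi$ so that every symbol has probability bounded below.

The maps $\Phi_k=\mathbb E[\Phi\mid U,B_{p_1},\dots,B_{p_k}]$ are also Lipschitz. Write $\bar\Phi_k\in\mathbb R^r$ for the mean symbol under $\Phi_k$, and put

$$t_k=\mathbb E|\bar\Phi_k|^2<1,\qquad s_k=\xi'(t_k),\qquad \Delta_k=s_k-s_{k-1}\ge0,\qquad s_{-1}=0 .$$

For a sufficiently close approximation, $\mathbb E\Phi$ is within $\varepsilon$ of $\mathcal P$, and

$$p_{k+1}\le s_k\quad(k<K),\qquad \mathbb E\langle B_{p_K},\bar\Phi_K\rangle\ge\mathsf{ALG}-o_\varepsilon(1).\tag{7}$$

**Handling Discreteness:** Each cell has its own copy of $U$ and its own path in $\mathbb R^r$, starting at zero. At the start of round $k=0,\dots,K-1$, the path is defined on $[0,s_{k-1}]$. By (7), this suffices to evaluate $\Phi_k$. Draw $R$ states $y_{k,1},\dots,y_{k,R}$ by sampling each cell from its $\Phi_k$. Each draw compares a fresh uniform variable with the cumulative probabilities, which we call thresholds.

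**Handling Gradients:** Let $P_k$ project onto the orthogonal complement of all states drawn so far. Put

$$J_k=\frac1R\sum_{i}D\phi(y_{k,i}),\qquad J_{-1}=0,\qquad M_k=(J_k-J_{k-1})P_k,\qquad g_k=M_k^\top a .$$

If $\Delta_k=0$, set $M_k=0$ instead. The vector $g_k$ is the projected difference of two averaged gradients of $v$. Extend the path of each cell over $[s_{k-1},s_k]$ by an independent Brownian bridge whose total increment is that cell's block of $g_k$.

**Handling Piece Counts:** After round $K-1$, draw one state $x$ from $\Phi_K$. Fix a frequency vector in $\mathcal P_n$ closest to $\mathbb E\Phi$. For each symbol in surplus, clear its first occurrences until the surplus is gone. Fill the cleared cells, in order, with the missing symbols, also in order. Output the resulting legal state.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a stable algorithm that always outputs a legal state and w.h.p. achieves $v\le-(\mathsf{ALG}-\varepsilon)\sqrt n$. It accesses the network only through a number of gradient evaluations that is independent of $n$ and $m$.*

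*Proof.* Fix hidden weights satisfying Lemma 2.5. Call a scalar, vector or matrix *negligible* if its norm tends to zero in probability as $n\to\infty$ and then $R\to\infty$. For matrices we use the operator norm. Write $\approx$ for equality up to a negligible term.

*Value.* We show by induction that there are standard Gaussian vectors $Z_k\in\mathbb R^N$, independent of each other and of the seed, such that

$$g_k/\sqrt n\approx\sqrt{\Delta_k}\,Z_k/\sqrt n .\tag{8}$$

Assume (8) for the rounds before $k$. Consider the ideal run that has the same seed and uses $\sqrt{\Delta_l}Z_l$ in place of $g_l$. Its cells are independent and identically distributed, and their paths are Brownian.

In each ideal draw, only an $O(\eta)$ fraction of the uniform variables lie within $\eta$ of a threshold. Since the $\Phi_l$ are Lipschitz, every actual state drawn through round $k$ differs from its ideal counterpart in a negligible fraction of cells. The law of large numbers now gives, uniformly over distinct draws,

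$$\langle y_{j,i},y_{l,i'}\rangle\approx t_{\min(j,l)}\qquad(j,l\le k).\tag{9}$$

Let $l\le k$, and expand $M_k^\top M_l$ into products of Jacobians. The range of $P_k$ is orthogonal to all the states involved, and the range of $P_l$ is orthogonal to those of rounds up to $l$. So Lemma 2.5(d) applies to each pair of distinct draws. Pairs of identical draws contribute $O(1/R)$. For $j\le k$ and $j'\le l$, we obtain $P_kJ_j^\top J_{j'}P_l\approx s_{\min(j,j')}P_k$. Taking differences,

$$M_k^\top M_l\approx\mathbf 1_{k=l}\,\Delta_kP_k .\tag{10}$$

Let $Q_k$ project onto the sum of the ranges of $M_0,\dots,M_k$. By (10) and $M_l=M_lP_l$,

$$Q_k\approx\sum_{l\le k,\ \Delta_l>0}M_lM_l^\top/\Delta_l,\qquad Q_{k-1}M_k\approx0 .\tag{11}$$

Condition on the seed and the earlier rounds. This determines $M_k$ and $Q_{k-1}a$, while $(I-Q_{k-1})a$ remains standard Gaussian on the complementary subspace. Each round reveals at most $N$ Gaussian coordinates, so $|Q_{k-1}a|\le C\sqrt n$ w.h.p.

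By (10) and (11), the conditional mean of $g_k/\sqrt n$ is negligible, and the conditional covariance $\Gamma$ of $g_k$ satisfies $\Gamma\approx\Delta_kP_k$. Write $g_k$ as its conditional mean plus $\Gamma^{1/2}Z_k$, enlarging the probability space if necessary. Since $\Gamma^{1/2}\approx\sqrt{\Delta_k}P_k$ and $P_k$ has corank at most $KR$, (8) follows.

The argument for (9) also gives $\langle x,y_{k,i}\rangle\approx t_k$ for the final draw $x$. By Lemma 2.5(d), $M_k^\top\phi(x)\approx\Delta_kP_kx$. The unrevealed part of $a$ contributes a Gaussian of bounded variance to $v(x)$. Using (11), then (8) and the law of large numbers,

$$\frac{v(x)}{\sqrt n}\approx\frac{\langle Q_{K-1}a,\phi(x)\rangle}{\sqrt n}\approx\sum_k\frac{\langle g_k,x\rangle}{\sqrt n}\approx\mathbb E\langle B_{s_{K-1}},\bar\Phi_K\rangle=\mathbb E\langle B_{p_K},\bar\Phi_K\rangle .$$

By (7), this is at least $\mathsf{ALG}-o_\varepsilon(1)$. Correcting the counts changes $O(\varepsilon n)$ cells, which costs $o_\varepsilon(1)\sqrt n$ by Lemma 2.5(e). For each fixed large $R$, all the estimates above hold w.h.p. with errors that vanish as $R\to\infty$. Choosing $\varepsilon$ small and then $R$ large gives the stated value with $KR$ gradient evaluations.

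*Stability.* Fix $R$. W.h.p. over $a$ and the seed, Lemma 2.5(e) holds together with two further properties.

- Each drawn state is at distance at least $c$ from the span of the earlier ones. This holds because, given the past, its cells are independent with variance bounded below.
- In each draw, at most $O(\eta)n+o(n)$ of the fresh uniform variables lie within $\eta$ of a threshold, for every $\eta$.

Take two such heads $a,a'$ at bounded distance, with the same seed. Suppose the states drawn so far differ by $o(1)$. Then the projections differ by $o(1)$, by the first property. The vectors $g_k$ differ by $o(\sqrt n)$, by Lemma 2.5(a) and (e). By the second property, the next states differ in $o(n)$ cells. Induction carries this to the final draw, and the count correction is Lipschitz in Hamming distance. □

## 4. RESULTS FOR DEEP NETWORKS

Let $\mathsf{OPT}=-n^{-1/2}\min v$, the minimum being over legal states. In this section, constants depend only on $\Sigma$ and $\mathcal P$.

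**Theorem 4.1.** *For every non-affine power series $\xi$ with nonnegative coefficients and $\xi'(1)<\infty$, the value in Definition 2.4 satisfies*

$$\mathsf{ALG}\asymp\int_0^1\sqrt{\xi'(q)\log\frac e{1-q}}\;dq .\tag{12}$$

*For the networks of Definition 2.2 and each small $\eta>0$, w.h.p.*

$$\sqrt{2(h-o_\eta(1))(1-\xi(1-\eta))}-o(1)\le\mathsf{OPT}\le\sqrt{2h(1-\xi(0))}+o(1).\tag{13}$$

*In particular, $\mathsf{OPT}\asymp\sqrt{1-\xi(0)}$ w.h.p.*

*Proof.* Put $s_j=\xi'(1-2^{-j})$ and $w_j=2^{-j}\sqrt{j+1}$ for $j\ge0$, with $s_{-1}=0$. Since $\xi'$ is increasing, the integral in (12) is comparable to $\sum_jw_j\sqrt{s_j}$.

($\le$) Let $X$ be a control. Since $\xi'$ is strictly increasing, (1) gives $\mathbb E|X-X_{s_j}|^2\le2^{-j}$. The symbol $\hat X_j$ nearest to $X_{s_j}$ therefore differs from $X$ with probability at most $C2^{-j}$. It is independent of the increment $\Delta B$ over $[s_j,s_{j+1}]$. By the Gaussian tail bound,

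$$\mathbb E\langle\Delta B,X\rangle=\mathbb E\langle\Delta B,X-\hat X_j\rangle\le2\,\mathbb E\big[|\Delta B|;\,X\ne\hat X_j\big]\le Cw_{j+1}\sqrt{s_{j+1}} .$$

The interval $[0,s_0]$ contributes at most $C\sqrt{s_0}$. Summing gives the upper bound.

($\ge$) First take $\Sigma=\{\pm1\}$ with the uniform law. Let $G_j$ be the normalized increment of $B$ on $[s_{j-1},s_j]$, and let $\sigma_0=\operatorname{sign}G_0$. For $j\ge1$, obtain $\sigma_j$ by flipping $\sigma_{j-1}$ exactly when $\sigma_{j-1}G_j$ falls in the lower Gaussian tail of probability $f_j=2^{-j-3}$.

The flips are independent, and $\sigma_j$ converges to a uniform sign $X$. For $j\ge1$,

$$\mathbb EX_{s_{j-1}}^2=\prod_{i\ge j}(1-2f_i)^2\ge1-2^{-j}.$$

This gives (1) on $[s_{j-1},s_j]$, and (1) is automatic on $[0,s_0]$ and at $T$. Moreover,

$$\mathbb E[G_jX]=\mathbb E[G_j\sigma_j]\prod_{i>j}(1-2f_i)\ge cw_j .$$

So the value is at least $c\sum_jw_j\sqrt{s_j-s_{j-1}}$. This is at least $c'\sum_jw_j\sqrt{s_j}$, because $\sqrt{s_j}\le\sum_{i\le j}\sqrt{s_i-s_{i-1}}$ and $\sum_{j\ge i}w_j\le Cw_i$.

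For a general board, some law in $\mathcal P$ gives mass at least $\theta/2>0$ to each of two symbols $u\ne u'$. With probability $\theta$, decided by $U$, choose between them by running the binary control on the component of $B$ along $u-u'$. Otherwise, use $U$ to draw a symbol from the remaining mass. This multiplies $1-\mathbb E|X_s|^2$ by $\theta|u-u'|^2/4\le1$, so (1) persists. It multiplies the value by $\theta|u-u'|/2$. This proves (12).

For (13), note that there are $e^{(h+o(1))n}$ legal states. Let $H$ be a Gaussian field on the ball with covariance $\xi(\langle x,y\rangle)$. Lemmas 2.5(b) and 2.6 compare $v$ with $H-H(0)$, whose variance on $S$ is $1-\xi(0)$. The Gaussian maximal inequality and concentration give the upper bound.

Two states with inner product above $1-\eta$ differ in at most $C\eta n$ cells. A greedy packing therefore yields $e^{(h-o_\eta(1))n}$ legal states with pairwise inner products at most $1-\eta$. Sudakov–Fernique comparison with independent Gaussians of variance $1-\xi(1-\eta)-o(1)$, followed by concentration, gives the lower bound. The last claim follows because convexity gives $1-\xi(1-\eta)\ge\eta(1-\xi(0))$. □

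**Theorem 4.2.** *For both architectures, $\mathsf{ALG}/\sqrt{\xi'(0)}$ is nondecreasing in $L$ and has a finite positive limit. There are $c_1,c_2>0$, depending only on the board, for which the following asymptotics hold as $n\to\infty$ and then $L\to\infty$. Those for $\mathsf{OPT}$ hold in probability.*

| Network | $\mathsf{OPT}$ | $\mathsf{ALG}$ | Order of $\mathsf{ALG}/\mathsf{OPT}$ |
|---|---|---|---|
| Plain | $\sim3\pi\sqrt h/L$ | $\sim c_1L^{-3/2}$ | $L^{-1/2}$ |
| Batch-normalized | $\to\sqrt{2h(1-1/\pi)}$ | $\sim c_2\big(\frac{\pi}{2\pi-2}\big)^{L/2}$ | $(0.856\ldots)^L$ |

*Proof.* Write $\xi_L$ for the kernel at depth $L$. Let $q_j$ and $q_j^0$ be the orbits of $q\in[0,1]$ and of $0$ under $\kappa$ (plain) or $\tilde\kappa$ (batch-normalized). Then

$$\frac{\xi_L'(q)}{\xi_L'(0)}=\prod_{j<L}\frac{\kappa'(q_j)}{\kappa'(q_j^0)},\qquad \kappa'(q)=1-\frac{\arccos q}\pi .\tag{14}$$

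Each factor is at least one. By Definition 2.4, $\mathsf{ALG}$ is monotone in $\xi'$. By Brownian scaling, it is homogeneous of degree $1/2$ in $\xi'$. Hence $\mathsf{ALG}/\sqrt{\xi_L'(0)}$ is nondecreasing in $L$. By (12), it is positive, and it is bounded provided that (14) is at most $C(1-q)^{-1.9}$ uniformly in $L$. We verify this for each architecture.

*Plain networks.* Put $e_j=1-q_j$ and $\gamma=2\sqrt2/(3\pi)$. Expanding $\kappa$ at $1$ gives

$$e_{j+1}=e_j-\gamma e_j^{3/2}+O(e_j^{5/2}),\qquad \kappa'(q_j)=1-\tfrac32\gamma e_j^{1/2}+O(e_j^{3/2}).$$

Thus $e_{j+1}^{-1/2}-e_j^{-1/2}$ is a positive continuous function of $e_j\in(0,1]$, with limit $\gamma/2$ at zero. It follows that $e_j\asymp(e_0^{-1/2}+j)^{-2}$. It also follows that $1-\xi_L(q)\sim9\pi^2/(2L^2)$ for each $q\in[0,1)$, as in [4].

The expansions further give $\log\kappa'(q_j)=\frac32\log(e_{j+1}/e_j)+O(e_j)$, and these errors are uniformly summable. Hence

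$$\xi_L'(1-\delta)\asymp(1+L\sqrt\delta)^{-3},\qquad \xi_L'(0)\sim cL^{-3}.\tag{15}$$

So (14) is at most $C(1-q)^{-3/2}$.

*Batch-normalized networks.* The map $\tilde\kappa$ is strictly convex and fixes $0$ and $1$. Its slope is $\mu=\pi/(\pi-1)>1.46$ at $1$ and $\mu/2<1$ at $0$. In particular, $\xi_L'(0)=\frac12(\mu/2)^{L-1}$.

Choose $q_*<1$ such that $1-\tilde\kappa(q)\ge1.45(1-q)$ on $[q_*,1]$. The orbit of $q<1$ spends at most $1+\log(1/(1-q))/\log1.45$ steps in this interval, and each such step contributes a factor of at most $2$ to (14). Afterwards the orbit tends to zero geometrically, so the remaining factors have a bounded product. Since $\log2/\log1.45<1.9$, the required bound holds. The same argument shows that $1-\xi_L(q)\to1-1/\pi$ for each $q\in[0,1)$.

In both cases, the asymptotics of $\mathsf{ALG}$ follow from those of $\xi_L'(0)$. The asymptotics of $\mathsf{OPT}$ follow from (13) by letting $L\to\infty$ and then $\eta\to0$. □

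The last result isolates the cost of integrality. Here we also apply Definition 2.3 to algorithms whose outputs are arbitrary points of $S$.

**Theorem 4.3.** *Consider unconstrained binary states. For each $\delta\in(0,1]$ and $\varepsilon>0$, a stable algorithm using one averaged gradient outputs $x\in S$ such that, w.h.p., every entry of $\sqrt n\,x$ is within $3\sqrt\delta$ of $\pm1$ and*

$$v(x)\le-\Big(\sqrt{2\delta\,\xi'(1-\delta)/\pi}-\varepsilon\Big)\sqrt n .$$

*For small enough $\varepsilon$, the following hold with $c>0$ independent of $L$.*

*(i) For $\delta=1$, the output is a legal state and $v(x)\le-c\,\mathsf{ALG}\sqrt n$ w.h.p.*

*(ii) For $\delta=L^{-2}$ (plain) or $\delta=(1-1/\pi)^L$ (batch-normalized), $v(x)\le-c\,\mathsf{OPT}\sqrt n$ w.h.p.*

*Proof.* Run Section 3 with $K=1$ and cell values $\sqrt{1-\delta}\,\sigma+\sqrt\delta\,\sigma'$. Here $\sigma$ is a random sign fixed for each cell. The sign $\sigma'$ is fresh and uniform in each query, and in the output it is the sign of the cell's entry of $g_0$. All these vectors have norm $\approx1$, and we rescale them to $S$.

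The proof of Theorem 3.1 applies with $t_0=1-\delta$. The discontinuity of the sign is harmless, because $g_0$ is Gaussian given the queries, and w.h.p. only an $O(\eta)$ fraction of its entries lie within $\eta$ of zero. So $v(x)/\sqrt n\approx\sqrt\delta\,\mathbb E|B_{\xi'(1-\delta)}|$, which is the stated value.

Claim (i) follows from Theorem 4.2. For (ii), by Theorem 4.1 it suffices to show that $\delta\,\xi'(1-\delta)\ge c(1-\xi(0))$. For plain networks this follows from (15).

Under batch normalization, $\delta=\mu^{-L}$, and the orbit of $1-\delta$ satisfies $1-q_j\le\mu^{j-L}$. On $[0,1]$ we have $\kappa'(q)\ge\max\{\frac12,1-C\sqrt{1-q}\}$. Therefore

$$\xi'(1-\delta)=\mu^{L-1}\prod_{j<L}\kappa'(q_j)\ge c/\delta .\qquad\square$$

## 5. CONCLUSION

For wide random networks, we have determined the value that stable algorithms can reach on boards with piece-count constraints, and we have given a gradient method that attains it to any fixed accuracy. This value is a vanishing fraction of the optimum as depth grows. The fraction decays polynomially for plain networks and exponentially under batch normalization. On unconstrained binary states, nearly legal inputs with a constant fraction of the optimal value are easy to find, but at large depth no stable procedure can turn them into legal states of comparable value. It remains open whether some unstable polynomial-time algorithm does better, and how the threshold changes for trained or convolutional networks.
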